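\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\pmb D_T}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{A Short Proof of the Regret Bound for Expert-Supervised\\
Reinforcement Learning, and the Limits of the Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expert-Supervised Reinforcement Learning (ESRL) is an offline method that
departs from the expert's action only when a posterior test permits it. Its
main guarantee is a Bayesian regret bound of order
$\tau S\sqrt{AT\log(SAT)}$. We revisit this bound and make three
contributions: 1) we prove it, as $T\to\infty$, for every prior, every risk
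aversion level and every positive noise level in the behavior policy, using one
induction, one telescoping sum and Hoeffding's inequality; 2) the same proof
gives an explicit bound for all $T$, needs no assumption on the null
probabilities, and works with two posterior samples; and 3) we show that both
qualifications in 1) are necessary. The published statement is false for a
noiseless expert, and at no noise level does it hold for all $T$ with a
universal constant.
\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) seeks good policies from recorded
decisions, in fields such as medicine where new experiments may be impossible.
Sonabend-W, Lu, Celi, Cai and Szolovits \cite{esrl} introduced ESRL for this
task. The method draws $K$ models from a posterior and, at each state and time,
tests at level $\alpha$ whether the action they favor beats the expert's. The
main result, \cite[Theorem 3.4]{esrl}, states that with $S$ states, $A$
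actions, $T$ recorded episodes of length $\tau$, and $K=\mathcal O(T)$,
\begin{equation}\label{eq:claim}
\E[\Reg(T)]=\mathcal O\left(\tau S\sqrt{AT\log(SAT)}\right).
\end{equation}
Regret is measured against an oracle that uses exact null probabilities and,
after a rejection, takes the best action in the true model. The theorem assumes
that no null probability equals $\alpha$.

We give a short proof of \eqref{eq:claim}, but the statement first needs a
correction. In \cite{esrl} the expert acts at random with a probability
$\epsilon\in[0,1]$. For $\epsilon=0$ the regret can be linear, so the theorem
cannot be proved exactly as printed. For every $\epsilon>0$ we prove
\eqref{eq:claim} in two senses. It holds for all $T\ge2$ with a constant that
depends on $(\tau,A,\epsilon)$ and not on $S$, $\alpha$ or the prior. It also
holds with constant $1$ once $T$ exceeds a threshold that depends on the
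problem. The remaining reading, a universal constant valid for all $T$, is
false.

A clinical example explains the proof. Suppose the sampled models vote for a new
treatment, but the test fails to reject and the standard treatment is kept.
Then one sampled model ranks the new treatment first, and another ranks the
standard treatment at least as high as the new one. If all sampled models are
accurate, these two comparisons show that the standard treatment is nearly
optimal. If instead the test rejects, ESRL takes an action that an accurate
model ranks first. Either outcome is harmless, so we never need to know whether
the test agrees with the oracle's. We compare ESRL directly with the optimal
policy, which is at least as good as the oracle.

\paragraph{Posterior Sampling.}
The only earlier argument for \eqref{eq:claim} that we know is the one in
\cite{esrl}, which adapts the online analysis of Osband, Russo and Van Roy
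\cite{psrl}. It splits the regret at an intermediate policy. One part uses
consistency of the estimated null probabilities and a case analysis around
$\alpha$. The other uses a martingale expansion of Bellman errors, confidence
sets from Azuma's inequality, and the counting argument of
\cite[Appendix B]{psrl}, which does not apply offline
(Section~\ref{sec:examples}). Our proof has no such split, no analysis of null
probabilities, no martingales and no counting argument. We keep the observation
of \cite{rvr,psrl} that a confidence statement about the true model is equally
valid for a posterior sample. Uehara and Sun \cite{us} give Bayesian bounds for
a different offline posterior sampling method under partial coverage.

\paragraph{Error Propagation and Coverage.}
Our other tools are also standard, and we prove the versions we use. They are
the simulation argument \cite{ks}, the loss bound for greedy policies
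\cite{sy}, telescoping followed by a change of measure \cite{ms,xj}, and a
union bound over the vertices of a cube \cite{weissman}. The use of a positive
gap to improve an offline rate is developed by Hu, Kallus and Uehara
\cite{hku}. Our counterexample adapts to the ESRL oracle the combination lock
that Xiao et al.\ \cite{xiao} use to show that passively collected data can be
exponentially uninformative.

\paragraph{Deferring to the Expert.}
Safe policy improvement methods \cite{spibb,dprl} also fall back on the
behavior policy. They use visit counts to decide when to do so, and their
guarantees compare the result with the behavior policy. The step specific to
this paper is the use of two sampled models, as in the example above, to show
that a posterior test loses little against the optimal policy.

\section{Problem Set-up}

We work in the setting of \cite{esrl}. The state and action sets $\mathcal S$,
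$\mathcal A$ have finite sizes $S$, $A$. A model $M$ specifies transition
probabilities $P^M_a(s'|s)$ and reward distributions on $[0,1]$ with means
$\bar R^M(s,a)$. For $v\in\mathbb R^{\mathcal S}$ write
\[
(\T^Mv)(s,a)=\bar R^M(s,a)+\sum_{s'}P^M_a(s'|s)v(s').
\]
The true model $M^*$ is drawn from a prior $f$. Given $M^*$, the data $\D$
consist of $T$ independent episodes $(s_{it},a_{it},r_{it})_{t=1}^\tau$ with
$s_{i1}\sim P_0$. At each step the behavior policy takes a uniformly random
action with probability $\epsilon$, and otherwise a fixed action $\pi^0(s,t)$.

A policy is a map $\nu:\mathcal S\times\{1,\dots,\tau\}\to\mathcal A$. Let
$\E_\nu$ denote expectation over a new episode of $\nu$ in $M^*$, with all else
held fixed, and let $J(\nu)=\E_\nu\sum_{t}r_t$ and $J^*=\max_\nu J(\nu)$. Let
$d^\nu_t$ and $d_t$ be the laws of $(s_t,a_t)$ in $M^*$ under $\nu$ and under
the behavior policy. For $\epsilon>0$, let $C$ be any constant such that almost
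surely
\begin{equation}\label{eq:C}
d^\nu_t(s,a)\le C\,d_t(s,a)\qquad\text{for all }\nu,t,s,a.
\end{equation}
This is not an extra assumption. The behavior policy takes each action with
probability at least $\epsilon/A$, so $C=(A/\epsilon)^\tau$ always works.

\section{Regret of Expert-Supervised Reinforcement Learning}

We first recall the algorithm and its oracle. We then state two lemmas, one
deterministic and one probabilistic, and the theorem they imply. Complete
proofs are in Appendix~\ref{app:proofs}.

\paragraph{The ESRL Policy.}
Let $\pi(s,t)$ be the most frequent action at $(s,t)$ in $\D$. Ties between
actions go to the smallest label, although our upper bounds hold for any tie
rule. Given a set $\mathcal R$ of pairs $(s,t)$ at which the null hypothesis is
rejected, each model $M$ defines a backward recursion from $V^M_{\tau+1}=0$:
\begin{equation}\label{eq:rec}
\begin{aligned}
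Q^M_t&=\T^MV^M_{t+1}, &
\mu_M(s,t)&=\arg\max_aQ^M_t(s,a),\\
\mu^\alpha_M(s,t)&=
\begin{cases}\mu_M(s,t)&(s,t)\in\mathcal R,\\
\pi(s,t)&(s,t)\notin\mathcal R,\end{cases}\qquad &
V^M_t(s)&=Q^M_t\big(s,\mu^\alpha_M(s,t)\big).
\end{aligned}
\end{equation}
Since $Q^M_t$ depends only on rejections after time $t$, the set $\mathcal R$
can be built during the recursion.

ESRL \cite[Algorithm 1]{esrl} samples $M_1,\dots,M_K\sim f(\cdot|\D)$ and
splits the indices into nonempty sets $\mathcal I_1,\mathcal I_2$, so $K\ge2$.
We abbreviate the label $M_k$ to $k$. Let $\hat\mu(s,t)$ be the most frequent
of the actions $\mu_k(s,t)$, $k\in\mathcal I_1$. The algorithm puts $(s,t)$ in
$\mathcal R$ exactly when
\begin{equation}\label{eq:test}
\frac1{|\mathcal I_2|}\sum_{k\in\mathcal I_2}
I\Big(Q^k_t\big(s,\hat\mu(s,t)\big)<Q^k_t\big(s,\pi(s,t)\big)\Big)<\alpha .
\end{equation}
It returns $\mu^\alpha=\mu^\alpha_k$ for an index $k$ selected by a further
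vote. We allow any selection rule.\footnote{The last line of the printed
algorithm omits the superscript on $\mu_k^\alpha$. We follow the text and
appendix of \cite{esrl}, which retain the expert's action after a failure to
reject. That paper uses both $<$ and $\le$ inside the indicator in
\eqref{eq:test}, and our proof covers both.}

\paragraph{The Oracle.}
The oracle runs \eqref{eq:rec} with its own rejection set. It rejects when
$\P^*(H_0|s,t,\D)<\alpha$, where $\P^*(H_0|s,t,\D)$ is the probability under
$M\sim f(\cdot|\D)$ that $Q^M_t(s,\mu_M(s,t))\le Q^M_t(s,\pi(s,t))$. Its policy
$\mu^{\alpha*}$ is the resulting policy for $M=M^*$. Assumption 3.3 of
\cite{esrl} requires $\P^*(H_0|s,t,\D)\ne\alpha$ for all $(s,t)$. The regret
over $T$ episodes is
\begin{equation}\label{eq:regret}
\Reg(T)=T\big(J(\mu^{\alpha*})-J(\mu^\alpha)\big)\le TG,
\qquad\text{where } G=J^*-J(\mu^\alpha).
\end{equation}
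For $\alpha>0$, this inequality is all that the upper bounds use about the
oracle.

\paragraph{From Model Error to Policy Loss.}
Set $M_0=M^*$, and define the largest one-step error among the sampled models
by
\[
b_t(s,a)=\max_{1\le k\le K}\ \max_{v\in[0,\tau-t]^{\mathcal S}}
\big|(\T^kv-\T^0v)(s,a)\big|\ \in[0,\tau].
\]

\begin{lemma}\label{lem:det}
If $\alpha>0$, then for every realization of the data and the models,
\[
G\le8\tau\max_\nu\sum_{t,s,a}d^\nu_t(s,a)\,b_t(s,a).
\]
\end{lemma}

Lemma~\ref{lem:det} makes the clinical example precise. Its right side involves
neither $\alpha$ nor the outcome of any test or vote. It remains to show that
the samples are accurate wherever the behavior policy is likely to go.

\begin{lemma}\label{lem:prob}
Let $L=\log\big(2^{S+1}(K+1)T\big)$. For every $(t,s,a)$,
\[
\E\big[d_t(s,a)\,b_t(s,a)^2\big]\le\frac{5\tau^2L}{T}.
\]
\end{lemma}

\begin{theorem}[Regret Bound]\label{thm:main}
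Let $\epsilon>0$. For any prior $f$, any $\alpha\in[0,1]$ and any $K\ge2$:
\begin{enumerate}
\item[(a)] For all $T\ge1$, $\ \E[\Reg(T)]\le18\,\tau^3\sqrt{CSATL}$.
\item[(b)] If the problem is fixed and $K=\mathcal O(T)$, then
$\E[\Reg(T)]\le o(\sqrt{T\log T})$ as $T\to\infty$, uniformly in $\alpha$. In
particular, for all sufficiently large $T$,
\[
\E[\Reg(T)]\le\tau S\sqrt{AT\log(SAT)}.
\]
\end{enumerate}
\end{theorem}

When $K=\mathcal O(T)$ and $T\ge2$ we have $L=\mathcal O(S\log(SAT))$, so part
(a) is \eqref{eq:claim} with a constant of order $\tau^2\sqrt C$. Part (b)
removes that constant for large $T$. Neither part needs Assumption 3.3 of
\cite{esrl}, and $K$ need not grow with $T$. We do not claim that the power of
$\tau$ in (a) is optimal.

\section{Counterexamples}\label{sec:examples}

We now show that the restrictions in Theorem~\ref{thm:main} cannot be dropped.
Take states $0,1,\dots,\tau$, actions $1,2,3$, initial state $1$ and
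$\pi^0\equiv1$. In a state $1\le s<\tau$, action $2$ leads to $s+1$. Every
other transition leads to $0$. Rewards are deterministic and vanish outside
state $\tau$. There the three actions pay $(0,1,\frac12)$ in one model and
$(0,\frac12,1)$ in another. The prior is uniform on these two models.

\begin{proposition}\label{prop:lower}
For any $\epsilon\in[0,1]$ and $\alpha\in(0,1)$, this problem satisfies
Assumption 3.3 of \cite{esrl}. Every method that selects a policy from $\D$ and
independent randomness, including ESRL with any $K$, has
\[
\E[\Reg(T)]\ge\frac T4\Big(1-2(\epsilon/3)^\tau\Big)^T.
\]
\end{proposition}

\paragraph{A Noiseless Expert.}
For $\epsilon=0$ the expected regret is at least $T/4$, even when $\tau=1$.
This contradicts \eqref{eq:claim}, however its constant depends on the problem.

\paragraph{A Long Horizon.}
Fix $\epsilon>0$, and take $C=(3/\epsilon)^\tau$ and $T=\lfloor C/4\rfloor$
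with $\tau\ge2$. Bernoulli's inequality gives $\E[\Reg(T)]\ge T/8$, whereas
$\tau S\sqrt{AT\log(SAT)}=\mathcal O_\epsilon(\tau^{5/2}\sqrt T)$. The ratio
tends to infinity with $\tau$, so \eqref{eq:claim} has no universal constant.
Moreover, $T/8$ is of order $\sqrt{CT}$, so the power of $C$ in
Theorem~\ref{thm:main}(a) cannot be lowered.

These examples point to a gap in \cite[Appendix C.1]{esrl}. That proof sums
confidence widths along trajectories of a learned policy by appeal to
\cite[Appendix B]{psrl}. The cited argument requires each visit to increase the
count that determines later widths. Offline, the counts are fixed by $\D$, and
visits by the learned policy do not change them.

\section{Conclusion}

The ESRL regret bound follows from two facts: posterior samples are accurate
where there are data, and every action that ESRL takes is linked to a best
action by at most two comparisons in sampled models. This gives the published
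rate asymptotically for every positive noise level, together with an explicit
finite-sample bound. Some dependence on coverage is unavoidable for any offline
method measured against the ESRL oracle.

\section*{Broader Impact}

ESRL was designed with clinical use in mind. Practitioners should know that its
regret guarantee is uniform in the risk aversion level, but depends on how
often the recorded experts tried alternative treatments. The guarantee also
averages over a correctly specified prior, so it does not certify an individual
decision.

\appendix
\section*{Supplementary Material}

\section{Supporting Lemma}

We quote one result from the literature.

\begin{lemma}[Hoeffding \cite{hoeffding}]\label{lem:hoeffding}
If $\bar X$ is the average of $N\ge1$ independent random variables with values
in $[0,\tau]$, then
$\P\big(|\bar X-\E\bar X|>\tau\sqrt{x/(2N)}\big)\le2e^{-x}$ for all $x>0$.
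\end{lemma}

\section{Proofs of the Results in the Main Text}\label{app:proofs}

\subsection{Theorem \ref{thm:main}}

We prove the two lemmas and then combine them.

\begin{proof}[Proof of Lemma \ref{lem:det}]
Run \eqref{eq:rec} for $M_0=M^*$ as well, with the \emph{algorithm's} rejection
set $\mathcal R$. Let $B_t$ be the optimal value function for the transitions
of $M^*$ and the rewards $b_t$:
\[
B_{\tau+1}=0,\qquad
B_t(s)=\max_a\Big\{b_t(s,a)+\sum_{s'}P^{M^*}_a(s'|s)B_{t+1}(s')\Big\}.
\]
The maximum in the lemma equals $\beta=\sum_sP_0(s)B_1(s)$. As $b_t\ge0$, the
sequence $\E_\nu B_t(s_t)$ is nonincreasing in $t$ for every $\nu$, and so is
at most $\beta$.

I) \emph{The sampled values are accurate.} We claim that for all $k,t,s,a$,
\begin{equation}\label{eq:close}
|Q^k_t(s,a)-Q^0_t(s,a)|\le B_t(s),\qquad |V^k_t(s)-V^0_t(s)|\le B_t(s).
\end{equation}
The second inequality is trivial at time $\tau+1$. If it holds at $t+1$, then,
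since $V^k_{t+1}\in[0,\tau-t]^{\mathcal S}$,
\[
|Q^k_t(s,a)-Q^0_t(s,a)|
\le b_t(s,a)+\sum_{s'}P^{M^*}_a(s'|s)\,|V^k_{t+1}(s')-V^0_{t+1}(s')|
\le B_t(s).
\]
The second inequality at $t$ follows, because $V^k_t(s)$ and $V^0_t(s)$ are the
maxima of $Q^k_t(s,\cdot)$ and $Q^0_t(s,\cdot)$ over the same set, either
$\mathcal A$ or $\{\pi(s,t)\}$.

II) \emph{Either outcome of the test gives a good action.} Let
$g_t(s,a)=\max_{a'}Q^0_t(s,a')-Q^0_t(s,a)\ge0$. By \eqref{eq:close},
\begin{equation}\label{eq:compare}
Q^k_t(s,a)\ge Q^k_t(s,a')\text{ for some }k
\quad\Longrightarrow\quad g_t(s,a)\le g_t(s,a')+2B_t(s).
\end{equation}
Taking $a'=\mu_0(s,t)$ gives $g_t(s,\mu_k(s,t))\le2B_t(s)$ for all $k$. The
same bound holds for $\hat\mu(s,t)$, which is one of these actions. If
$(s,t)\notin\mathcal R$, the average in \eqref{eq:test} is at least $\alpha>0$,
so \eqref{eq:compare} applies with $a=\pi(s,t)$ and $a'=\hat\mu(s,t)$. Thus in
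both cases
\begin{equation}\label{eq:good}
g_t\big(s,\mu^\alpha_k(s,t)\big)\le4B_t(s),\qquad k=0,1,\dots,K.
\end{equation}

III) \emph{Summing over the episode.} For every $\nu$ we have
$\E_\nu Q^0_t(s_t,a_t)=\E_\nu[r_t+V^0_{t+1}(s_{t+1})]$. Telescoping gives
\begin{align*}
J(\nu)-\sum_sP_0(s)V^0_1(s)
&=\E_\nu\sum_{t=1}^\tau\big[Q^0_t(s_t,a_t)-V^0_t(s_t)\big]\\
&=\E_\nu\sum_{t=1}^\tau
\big[g_t\big(s_t,\mu^\alpha_0(s_t,t)\big)-g_t(s_t,a_t)\big].
\end{align*}
By \eqref{eq:good} and $g_t\ge0$, this is at most $4\tau\beta$ for every $\nu$,
and at least $-4\tau\beta$ for each $\nu=\mu^\alpha_k$. Subtracting gives
$G\le8\tau\beta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:prob}]
Write $d=d_t(s,a)$ and $b=b_t(s,a)$. Let $\mathcal J$ be the set of episodes
$i$ with $(s_{it},a_{it})=(s,a)$, and let $N=|\mathcal J|$. Say that a model
$M$ \emph{fits} if $N=0$ or
\[
\Big|(\T^Mv)(s,a)-\frac1N\sum_{i\in\mathcal J}\big(r_{it}+v(s_{i,t+1})\big)\Big|
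\le\tau\sqrt{\frac L{2N}}
\qquad\text{for all }v\in[0,\tau-t]^{\mathcal S}.
\]
(For $t=\tau$ only $v=0$ occurs, so no unrecorded state is needed.) The left
side is convex in $v$, so it suffices to check the at most $2^S$ vertices.
Given $M^*$ and $\mathcal J$, the summands are independent, since they come
from different episodes. They lie in $[0,\tau]$ and have mean $(\T^0v)(s,a)$.
By Lemma~\ref{lem:hoeffding}, $M_0$ fails to fit with probability at most
$2^{S+1}e^{-L}$.

Given $\D$, both $M_k$ and $M_0$ have law $f(\cdot|\D)$. Hence $(M_k,\D)$ and
$(M_0,\D)$ have the same law, and the same bound holds for each $M_k$. The
event $F$ that one of $M_0,\dots,M_K$ fails to fit therefore has probability at
most $1/T$. Outside $F$, the triangle inequality gives $b^2\le2\tau^2L/N$ if
$N\ge1$. Since $b\le\tau$ and $L\ge1$, in every case
\[
b^2\le\frac{4\tau^2L}{N+1}+\tau^2I(F).
\]
Given $M^*$, the count $N$ is binomial with parameters $T$ and $d$, so
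\[
\E\Big[\frac d{N+1}\,\Big|\,M^*\Big]
=\frac1{T+1}\sum_{n=0}^T\binom{T+1}{n+1}d^{\,n+1}(1-d)^{T-n}\le\frac1T .
\]
Therefore $\E[db^2]\le4\tau^2L/T+\tau^2/T\le5\tau^2L/T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\alpha=0$, neither ESRL nor the oracle ever rejects. Both follow $\pi$ and
the regret is zero. Let $\alpha>0$. Apply Lemma~\ref{lem:det}, the
Cauchy--Schwarz inequality with $\sum_{t,s,a}d^\nu_t(s,a)=\tau$, then
\eqref{eq:C} and Lemma~\ref{lem:prob}:
\begin{equation}\label{eq:second}
\E[G^2]\le64\tau^3C\sum_{t,s,a}\E\big[d_t(s,a)\,b_t(s,a)^2\big]
\le\frac{320\,\tau^6CSAL}{T}=:\rho_T^2 .
\end{equation}
By \eqref{eq:regret}, $\E[\Reg(T)]\le T\rho_T$, which proves (a).

For (b), let $\gamma$ be the smallest positive value of $J^*-J(\nu)$, with
$\gamma=\infty$ if there is none. It depends only on $M^*$, and it is positive
because there are finitely many policies. Either $G=0$ or $G\ge\gamma$, so
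\[
\P(G>0)\le\P(\gamma\le\sqrt{\rho_T})+\P(G>\sqrt{\rho_T})
\le\P(\gamma\le\sqrt{\rho_T})+\rho_T .
\]
With $K=\mathcal O(T)$ we have $\rho_T=\mathcal O(\sqrt{(\log T)/T})$, so the
right side tends to zero. It does not depend on $\alpha$. By Cauchy--Schwarz,
$T\,\E[G]\le T\rho_T\sqrt{\P(G>0)}=o(\sqrt{T\log T})$.
\end{proof}

\subsection{Proposition \ref{prop:lower}}

\begin{proof}
First, the data determine whether $\pi(s,t)$ is an optimal action at $(s,t)$.
For $s\ne\tau$, the two models have the same optimal action values. For
$s=\tau$, either $\pi(s,t)=1$, which is suboptimal in both models, or
$\pi(s,t)\in\{2,3\}$. In the latter case that action was recorded there, and
its reward identifies the model.

Now argue backwards in time. Suppose that after time $t$ the oracle's recursion
is optimal in each model of positive posterior probability. Then $H_0$ at
$(s,t)$ says exactly that $\pi(s,t)$ is optimal, so its posterior probability
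is $0$ or $1$ and differs from $\alpha$. If it is $1$, the oracle keeps the
optimal action $\pi(s,t)$. If it is $0$, the oracle rejects and takes an
optimal action. Hence Assumption 3.3 of \cite{esrl} holds, and
$J(\mu^{\alpha*})=J^*=1$.

An episode takes action $2$ or $3$ in state $\tau$ with probability
$2(\epsilon/3)^\tau$. So the event $U$ that no recorded episode does this has
probability $(1-2(\epsilon/3)^\tau)^T$. On $U$ the two models give the data the
same likelihood, and the posterior remains uniform. The value of any policy,
averaged over the two models, is at most $3/4$. The conditional expected regret
is therefore at least $T/4$ on $U$. Off $U$ the regret is nonnegative, because
the oracle is optimal.
\end{proof}

\end{document}
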